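\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WT}{\mathtt{WT}}

\title{\bf Bidder Type Spaces and the Optimal Regret of Core-Selecting Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prasad, Balcan, and Sandholm showed that on a closed convex type space, no core-selecting combinatorial auction is incentive compatible if weakest-type (WT) prices leave the core. We strengthen their theorem by bounding how large the incentive to misreport must be. Bidders have XOR valuations over known lists of at most $b$ bundles. A bidder's regret is her gain from misreporting within the type space, as a multiple of her truthful utility. Let $\rho^*$ be the best worst-case regret of a core-selecting auction, and let $1+\sigma\ge1$ be the least factor by which WT utilities must be scaled down to lie in the core at every profile. We prove that $\sigma/b\le\rho^*\le\sigma$ on every convex type space, that $b$ cannot be replaced by any number below $b-1$, and that $\rho^*=\sigma$ on boxes and on upward-closed type spaces. For two classes we then show that $\rho^*$ is an integer and identify it. On upward-closed type spaces it depends only on how the bundles overlap, so lower bounds on values never overcome the impossibility. For single-minded bidders with values in nondegenerate intervals, it is determined by the number of winners who can be displaced at a two-way tie in the interior of the type space. Finally, the existence of an incentive compatible core-selecting auction is decidable in polynomial time for upward-closed type spaces, and is $\Pi_2^p$-complete for boxes (with some values known exactly) even when $b=2$.
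\end{abstract}

\section{Introduction}

A \emph{core-selecting} combinatorial auction (CA) charges enough that no group of bidders can offer the seller a better deal. An \emph{incentive compatible} (IC) auction makes truthful bidding optimal. With unrestricted values the two goals are usually incompatible. The Vickrey-Clarke-Groves (VCG) auction is the only candidate, and complementarities push its prices out of the core~\cite{GL,OS}.

Prasad, Balcan, and Sandholm~\cite{PBS} asked what changes when the designer knows that the valuation profile lies in a given \emph{type space} $\Theta$. The designer can then run the \emph{weakest-type} (WT) auction~\cite{BPS,KP}, which is IC and charges at least as much as VCG. Their impossibility theorem~\cite[Theorem 3.1]{PBS} says that for closed convex $\Theta$, one profile at which WT prices are outside the core rules out every IC core-selecting CA.

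That theorem leaves two questions open. It does not say how far from IC a core-selecting CA must be when the test fails. It also does not say which type spaces pass, since the test has to be applied at each of a continuum of profiles. We answer the first question for all convex type spaces, up to a factor equal to the number of bundles per bidder. We answer both questions exactly for two natural kinds of information: lower bounds on values, and interval estimates for single-minded bidders.

\subsection{Our Contributions}

Throughout, each bidder has an XOR valuation over a known list of at most $b$ bundles. An auction is \emph{$\rho$-IC} if no misreport consistent with $\Theta$ gives a bidder more than $1+\rho$ times her truthful utility. The \emph{optimal regret} $\rho^*(\Theta)$ is the infimum of the $\rho$ for which a $\rho$-IC core-selecting CA exists. The \emph{overshoot} $\sigma(\Theta)$ is the least $\sigma\ge0$ such that WT utilities divided by $1+\sigma$ are in the core at every profile.

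First, we prove a quantitative impossibility theorem (Theorem~\ref{thm:main}). If each bidder's type space is convex given the types of the others, then
\[
\sigma(\Theta)/b\;\le\;\rho^*(\Theta)\;\le\;\sigma(\Theta).
\]
The impossibility in~\cite{PBS} is the statement that a $0$-IC core-selecting CA requires $\sigma=0$. The factor $b$ cannot be lowered below $b-1$. For boxes and upward-closed type spaces, among others, $\rho^*=\sigma$, and a fixed mixture of WT and pay-as-bid prices is optimal. In the convex case with $\sigma=0$ we describe all IC core-selecting CAs (Theorem~\ref{thm:all}).

Second, we compute $\rho^*$ for every upward-closed type space, convex or not (Theorem~\ref{thm:up}). This class contains the type spaces of the worked example and of the experiments in~\cite{PBS}. The answer is $\kappa_B-1$, where the integer $\kappa_B$ depends only on the bundle lists. Such information can raise revenue, but it cannot lower the optimal regret. An IC core-selecting CA exists exactly when no three bidders have bundles in a local-local-global pattern.

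Third, we compute $\rho^*$ for single-minded bidders when $\Theta$ is convex, has nonempty interior, and is closed under coordinatewise minima (Theorem~\ref{thm:single}). The answer is $\kappa(\Theta)-1$, where $\kappa(\Theta)$ is the largest number of winners displaced at a two-way tie in the interior of $\Theta$ (and is at least $1$). Here information does help, and it helps only by excluding ties. In both classes, either an IC core-selecting CA exists, or in every core-selecting CA some bidder can at some profile nearly double her utility, or better.

Finally, we show that deciding whether a box admits an IC core-selecting CA is $\Pi_2^p$-complete, already for $b=2$, when intervals may be single points (Theorem~\ref{thm:hard}). For single-minded bidders with nondegenerate bounded intervals, the optimal auction runs in time $n^{2\kappa(\Theta)}$ times a polynomial, given $\kappa(\Theta)$ and one winner determination solved before the bidding.

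\subsection{Related Work}

\paragraph{Weakest types}
Krishna and Perry~\cite{KP} and Balcan et al.~\cite{BPS} showed that on convex type spaces WT has the highest payments among efficient, IC, and individually rational auctions. Lemma~\ref{lem:convex} extends this to approximate IC. Prasad et al.~\cite{PBS2} found the highest exactly IC payments on disconnected type spaces by a shortest-path argument in the tradition of Rochet~\cite{Rochet}. Proposition~\ref{prop:general} is a discounted version of that argument. Nakamura~\cite{Nak} studies how much information resolves impossibilities in public decision problems.

\paragraph{When VCG is in the core}
Ausubel and Milgrom~\cite{AM} relate this question to substitutes conditions. For known single-minded bidders with unrestricted values, Sano~\cite{Sano} showed that VCG is always in the core exactly when every rival of a bidder's rival is also her rival. Corollary~\ref{cor:llg} extends his criterion to XOR bids and all upward-closed type spaces. Fritsch et al.~\cite{Fritsch} study core constraints through conflict graphs. In procurement, Talwar~\cite{Talwar} bounds the overpayment of VCG in terms of the underlying set system. Our proof of Theorem~\ref{thm:up} uses the ideas behind Chv\'atal's description of the edges of the stable set polytope~\cite{Chv}. Classifying ties by what changes across them is in the spirit of Baldwin and Klemperer~\cite{BK}.

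\paragraph{Incentives in core-selecting CAs}
Day and Raghavan~\cite{DR} and Day and Milgrom~\cite{DM} minimize the sum of the gains from misreporting, and~\cite{PBS} adapts their analysis to WT prices. The best response used in~\cite[Theorem 4.2]{PBS} may lie outside the type space. Our lower bounds use only reports inside it, which the designer cannot recognize as false. Scaling all VCG utilities by a common factor is the fractional rule of Parkes et al.~\cite{PKE}, and our auction applies it to WT. Cheng et al.~\cite{Cheng} study the utilities of individual winners under a leximin rule, and Abhishek and Hajek~\cite{AH} study marginal incentives to deviate. The impossibility of Goeree and Lien~\cite{GL} also covers Bayesian equilibria. Our results, like those of~\cite{PBS}, concern ex-post incentives.

\section{Problem Formulation and Background}

Each bidder $i\in N=\{1,\dots,n\}$ has a publicly known list $B_i$ of nonempty bundles of items, with $1\le|B_i|\le b$. The list may contain all nonempty bundles. Bidders are \emph{single-minded} if $b=1$. A \emph{bid} is a pair $(i,A)$ with $A\in B_i$. Two bids are adjacent in the \emph{conflict graph} if they have the same bidder or their bundles intersect. An \emph{allocation} $S$ is an independent set of this graph. We write $W(S)$ for its set of winners and $S_i$ for the bundle of $i$, which is empty if $i\notin W(S)$.

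A type of bidder $i$ is a vector $v_i\in\R_{\ge0}^{B_i}$, and $v_i(\emptyset)=0$. For a profile $v$, let $v(S)=\sum_iv_i(S_i)$ and $w(v)=\max_Sv(S)$. Maximizers are called \emph{efficient}. The contribution of a set $K\subseteq N$ is
\[
\Delta_K(v)=w(v)-\max\{v(T):W(T)\cap K=\emptyset\},
\]
and $\Delta_i=\Delta_{\{i\}}$. The type space $\Theta$ is a nonempty set of profiles. Its \emph{sections} are the sets $\Theta_i(v_{-i})=\{x:(x,v_{-i})\in\Theta\}$.

\subsubsection*{Auctions and the core}
An auction assigns to each $v\in\Theta$ an allocation $f(v)$ and prices $p(v)$. We usually specify prices through the truthful utilities $u_i(v)=v_i(f_i(v))-p_i(v)$. The auction is \emph{efficient} if $f(v)$ is always efficient, with any tie-breaking, and \emph{individually rational} (IR) if $u\ge0$. It is \emph{core-selecting} if it is efficient and, at every $v\in\Theta$, the vector $u(v)$ lies in
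\[
U(v)=\Big\{u\in\R^N_{\ge0}:\sum_{i\in K}u_i\le\Delta_K(v)\text{ for all }K\subseteq N\Big\}.
\]
This is the core of~\cite{PBS} written in utilities. Note that $0\le u'\le u\in U(v)$ implies $u'\in U(v)$.

\subsubsection*{Regret}
Fix $v_{-i}$. A bidder of type $y$ who reports $x$ obtains the payoff
\begin{equation}\label{eq:dev}
u_i(x,v_{-i})+(y-x)\big(f_i(x,v_{-i})\big).
\end{equation}
For $\rho\ge0$, the auction is \emph{$\rho$-IC} if~\eqref{eq:dev} is at most $(1+\rho)\,u_i(y,v_{-i})$ for all $i$, all $v_{-i}$, and all $x,y\in\Theta_i(v_{-i})$. So $0$-IC means IC. Allowing reports outside $\Theta$ would change nothing, as the designer can answer them by cancelling the sale. Let $\rho^*(\Theta)$ be the infimum of the $\rho$ for which a $\rho$-IC core-selecting CA exists.

\subsubsection*{The WT auction and its overshoot}
VCG is the efficient auction with utilities $\Delta_i(v)$. WT is the efficient auction with utilities
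\[
u_i^{\WT}(v)=w(v)-\inf_{x\in\Theta_i(v_{-i})}w(x,v_{-i}),
\]
and $p^{\WT}$ denotes its prices. It is a Groves mechanism, so it is IC on every $\Theta$. Values are nonnegative, so $0\le u_i^{\WT}\le\Delta_i$. The \emph{overshoot} $\sigma(\Theta)$ is the least $\sigma\ge0$ such that
\begin{equation}\label{eq:sigma}
\sum_{i\in K}u_i^{\WT}(v)\le(1+\sigma)\,\Delta_K(v)\qquad\text{for all }v\in\Theta,\ K\subseteq N.
\end{equation}
Since $\Delta_i\le\Delta_K$ for $i\in K$, we have $\sigma(\Theta)\le n-1$. WT is core-selecting exactly when $\sigma(\Theta)=0$.

\subsubsection*{Kinds of type spaces}
A \emph{box} is a product of intervals, one for each bid. A type space is \emph{upward closed} if $v'\ge v\in\Theta$ implies $v'\in\Theta$. It is \emph{raisable} if, whenever $x$ and $y$ lie in the same section and $x(A)<y(A)$, changing the single value $x(A)$ to any number in $[x(A),y(A)]$ keeps $x$ in that section. Boxes, upward-closed type spaces, and their intersections are raisable. So is every type space with convex sections when bidders are single-minded.

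\section{A Quantitative Impossibility Theorem for Core-Selecting CAs}\label{sec:main}

We begin with two lemmas. Both show that an approximately IC auction must leave each bidder a definite share of her WT utility.

\begin{lemma}\label{lem:convex}
If $\Theta$ has convex sections, every efficient, IR, and $\rho$-IC auction satisfies $u^{\WT}\le(1+b\rho)\,u$.
\end{lemma}

\begin{proof}
Fix $v\in\Theta$, a bidder $i$, and $\tilde x\in\Theta_i(v_{-i})$. For $t\in[0,1]$ put $x(t)=(1-t)v_i+t\tilde x$, $g(t)=w(x(t),v_{-i})$, and $u(t)=u_i(x(t),v_{-i})$. It suffices to show that $g(0)-g(1)\le(1+b\rho)u(0)$.

The function $g$ is a maximum of affine functions, one for each $A\in B_i\cup\{\emptyset\}$, with slope $-(v_i-\tilde x)(A)$. The slope for $\emptyset$ is zero. So $g$ has $k\le b$ linear pieces of negative slope, and by convexity they come first. If $k=0$ we are done. Otherwise let these pieces be $[t_{j-1},t_j]$, with slopes $-d_j<0$, where $0=t_0<\dots<t_k$. Then
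\[
g(0)-g(1)\le\sum_{j=1}^kd_j(t_j-t_{j-1}).
\]

Let $\tau_0=0$ and choose $\tau_j\in(t_{j-1},t_j)$ for $1\le j\le k$. For $r\ge1$, the affine function of the bundle that $i$ receives at $x(\tau_r)$ touches $g$ at $\tau_r$, so its slope is $-d_r$. By~\eqref{eq:dev}, type $x(\tau_j)$ obtains $u(\tau_r)+d_r(\tau_r-\tau_j)$ by reporting $x(\tau_r)$. Define
\[
M_j=\max_{r>j}\big[u(\tau_r)+d_r(\tau_r-\tau_j)\big]\quad(0\le j<k),\qquad M_k=0.
\]
Then $M_0\ge M_1\ge\dots\ge M_k$. Moreover $u(\tau_j)\ge M_j/(1+\rho)$, by $\rho$-IC for $j<k$ and by IR for $j=k$. Taking $r=j$ in the definition of $M_{j-1}$ gives $d_j(\tau_j-\tau_{j-1})\le M_{j-1}-M_j/(1+\rho)$. Summing,
\[
\sum_{j=1}^kd_j(\tau_j-\tau_{j-1})\le M_0+\frac{\rho}{1+\rho}\sum_{j=1}^{k-1}M_j\le\frac{1+k\rho}{1+\rho}\,M_0\le(1+b\rho)\,u(0).
\]
Let $\tau_j\to t_j$ for each $j\ge1$.
\end{proof}

The second lemma adapts the bid-shading argument of Day and Milgrom~\cite{DM} so that the misreport stays in the type space.

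\begin{lemma}\label{lem:raise}
If $\Theta$ is raisable, every efficient, IR, and $\rho$-IC auction satisfies $u^{\WT}\le(1+\rho)\,u$.
\end{lemma}

\begin{proof}
Fix $v$ and $i$, and let $x\in\Theta_i(v_{-i})$ satisfy $d:=w(v)-w(x,v_{-i})>0$. It suffices to show that $d\le(1+\rho)u_i(v)$. Let $S$ be efficient at $v$ and put $A=S_i$. From $(x,v_{-i})(S)\le w(v)-d$ we get $x(A)\le v_i(A)-d$. In particular $A\ne\emptyset$.

For $0<\varepsilon<d$, obtain $x'$ from $x$ by raising the value of $A$ to $v_i(A)-d+\varepsilon$. Then $x'\in\Theta_i(v_{-i})$. At $(x',v_{-i})$ the allocation $S$ has welfare $w(v)-d+\varepsilon$, and every allocation that does not give $A$ to $i$ has welfare at most $w(v)-d$. So the report $x'$ wins $A$. By~\eqref{eq:dev} and IR, it gives type $v_i$ a payoff of at least $d-\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

The \emph{scaled WT auction} is the efficient auction with utilities $u^{\WT}/(1+\sigma)$, where $\sigma=\sigma(\Theta)$. Its prices are
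\[
p_i(v)=\frac{1}{1+\sigma}\,p_i^{\WT}(v)+\frac{\sigma}{1+\sigma}\,v_i(f_i(v)).
\]

\begin{theorem}\label{thm:main}
Let $\Theta$ be a type space and let $\sigma=\sigma(\Theta)$.
\begin{enumerate}
\item[(a)] The scaled WT auction is core-selecting and $\sigma$-IC. Hence $\rho^*(\Theta)\le\sigma$.
\item[(b)] If $\Theta$ has convex sections, then $\rho^*(\Theta)\ge\sigma/b$.
\item[(c)] If $\Theta$ is raisable, then $\rho^*(\Theta)=\sigma$.
\end{enumerate}
In cases (b) and (c), an IC core-selecting CA exists if and only if $\sigma=0$.
\end{theorem}

\begin{proof}
The scaled auction is core-selecting by~\eqref{eq:sigma}. Its prices are at least the WT prices at every profile, and WT is IC. So no report gives bidder $i$ more than $u_i^{\WT}(v)$, which is $1+\sigma$ times her truthful utility. This proves (a).

Now take a $\rho$-IC core-selecting CA. In case (b), Lemma~\ref{lem:convex} gives
\[
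\sum_{i\in K}u_i^{\WT}(v)\le(1+b\rho)\sum_{i\in K}u_i(v)\le(1+b\rho)\,\Delta_K(v)
\]
for all $v$ and $K$, so $\sigma\le b\rho$. In case (c), Lemma~\ref{lem:raise} gives $\sigma\le\rho$ in the same way.
\end{proof}

The factor in (b) is close to the best possible.

\begin{proposition}\label{prop:tight}
For every $b\ge2$ and $\varepsilon>0$ there is a compact convex type space, with at most $b$ bundles per bidder, such that $\rho^*>0$ and $\sigma\ge(b-1-\varepsilon)\rho^*$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and $c>0$. Put $t_0=0$ and $t_j=\eta^{b-1-j}$ for $1\le j\le b-1$. Let $\varphi$ be the continuous function on $[0,1]$ with $\varphi(1)=0$ and slope $-1/t_j$ on $[t_{j-1},t_j]$. It is convex, and $D:=\varphi(0)\ge(b-1)(1-\eta)$. Let $y_j$ be the affine function that agrees with $\varphi$ on $[t_{j-1},t_j]$.

There are $k$ local bidders. Each has her own $b-1$ premium items and her own fallback item, and bids on these items singly. Her type is given by a parameter $t\in[0,1]$: the fallback item is worth $c$ and premium item $j$ is worth $P+y_j(t)$. The constant $P$ is large enough that all premium values exceed $c$. One global bidder wants the set of all premium items and has the known value $G=k(P-c)+(k-1)D$. Thus $\Theta$ is a product of segments.

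Consider an efficient auction with utility $c$ for each local bidder and $0$ for the global bidder. It is core-selecting, because any allocation that excludes some local bidders can be improved by $c$ for each of them. Suppose type $t$ reports $t'$. If she receives her fallback item, her payoff is $c$. If she receives premium item $j$, efficiency forces $y_j(t')=\varphi(t')$, so $t'\le t_j$ and her payoff is $c+(t'-t)/t_j\le c+1$. Hence $\rho^*\le1/c$.

At the profile where all parameters are $0$, we have $w=k(P+D)$. Moving one parameter to $1$ lowers $w$ by $D$. So each local bidder has $u_i^{\WT}\ge D$, while the set $K$ of local bidders has $\Delta_K=w-G=D+kc$. Therefore
\[
c\,\sigma\ge c\Big(\frac{kD}{D+kc}-1\Big),
\]
and the right side tends to $D-c$ as $k\to\infty$. Take $c$ and $\eta$ small and $k$ large. Then $\sigma>0$, so $\rho^*>0$ by Theorem~\ref{thm:main}(b), and $\sigma/\rho^*\ge c\sigma\ge b-1-\varepsilon$.
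\end{proof}

With no assumption on $\Theta$ there is still an exact test, although it is less explicit. For an efficient allocation rule $f$, define
\[
u_i^{\rho}(v)=\sup\sum_{j=1}^k(1+\rho)^{-j}\,(x_{j-1}-x_j)\big(f_i(x_j,v_{-i})\big),
\]
where $x_0=v_i$ and the supremum is over $k\ge0$ and $x_1,\dots,x_k\in\Theta_i(v_{-i})$.

\begin{proposition}\label{prop:general}
On any $\Theta$, a $\rho$-IC core-selecting CA with allocation rule $f$ exists if and only if $u^\rho(v)\in U(v)$ for all $v\in\Theta$.
\end{proposition}

\begin{proof}
With $v_{-i}$ suppressed, $\rho$-IC reads $u_i(y)\ge[u_i(x)+(y-x)(f_i(x))]/(1+\rho)$. Iterating this along a sequence and using IR at its end gives $u\ge u^\rho\ge0$. So the condition is necessary. Conversely, $u^\rho$ itself satisfies this inequality, since $y$ can be placed in front of any sequence that starts at $x$.
\end{proof}

We now turn to the case $\sigma=0$. The second half of~\cite[Theorem 3.1]{PBS} lowers WT prices along core constraints that are slack at one profile. As printed, that family contains only the WT prices: it is indexed by coalitions disjoint from every tight coalition, and the constraint for $N$ is always tight. A full description must also account for the fact that a discount given to one type of a bidder has to be given to all her types. Define
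\[
s_K(v)=\Delta_K(v)-\sum_{i\in K}u_i^{\WT}(v),\qquad
\bar r_i(v_{-i})=\inf_{x\in\Theta_i(v_{-i})}\ \min_{K\ni i}\ s_K(x,v_{-i}).
\]

\begin{theorem}\label{thm:all}
Suppose $\Theta$ has convex sections and $\sigma(\Theta)=0$. The IC core-selecting CAs are exactly the efficient auctions with prices $p_i^{\WT}(v)-r_i(v_{-i})$, where $r_i\ge0$ and $\sum_{i\in K}r_i(v_{-i})\le s_K(v)$ for all $v\in\Theta$ and $K\subseteq N$. The discount vectors that they realize at a given $v\in\Theta$ form the polytope
\[
\Big\{r\in\R^N:\ 0\le r_i\le\bar r_i(v_{-i})\text{ for all }i,\quad\sum_{i\in K}r_i\le s_K(v)\text{ for all }K\Big\}.
\]
So WT is the only IC core-selecting CA, up to tie-breaking, if and only if every $\bar r_i$ is identically zero.
\end{theorem}

\begin{proof}
By Holmstr\"om's theorem~\cite{Hol}, on convex sections an efficient auction is IC exactly when $u_i(v)-w(v)$ depends only on $v_{-i}$. Equivalently, $u_i(v)=u_i^{\WT}(v)+r_i(v_{-i})$. The infimum of $u_i^{\WT}$ on each section is zero, so IR is equivalent to $r_i\ge0$. The remaining core constraints are the stated inequalities, and they imply $r_i\le\bar r_i$.

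Conversely, let $r$ be in the polytope for $v$. Give bidder $i$ the discount $r_i$ when the others report exactly $v_{-i}$, and no discount otherwise. The core constraints hold at $v$. At any other profile at most one bidder has a discount, and the constraints hold because $r_i\le\bar r_i(v_{-i})$ and all $s_K\ge0$. For the last claim, note that the polytope contains $\bar r_i(v_{-i})$ times the $i$th unit vector.
\end{proof}

\section{The Optimal Regret for Two Classes of Type Spaces}

In this section we evaluate $\rho^*$ exactly. In both classes it is governed by the number of winners who can be displaced together.

\subsection{Upward-Closed Type Spaces}

Let $\kappa_B$ be the maximum of $|W(S)\setminus W(T)|$ over allocations $S$ and $T$ that have no bid in common and whose union induces a connected subgraph of the conflict graph. Taking a single bid for $S$ and $T=\emptyset$ shows that $\kappa_B\ge1$.

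\begin{theorem}\label{thm:up}
If $\Theta$ is upward closed, then $\rho^*(\Theta)=\sigma(\Theta)=\kappa_B-1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(c) it suffices to compute $\sigma$.

\emph{Upper bound.} Fix $v$ and $K$. Let $S$ be efficient, and let $T$ be a best allocation with no winner in $K$. Let $C_1,\dots,C_r$ be the connected components of the subgraph induced by the symmetric difference $S\triangle T$. Each $S^j=S\triangle C_j$ is an allocation. So the losses $\lambda_j=v(S)-v(S^j)$ are nonnegative, and they sum to $v(S)-v(T)=\Delta_K(v)$.

A bidder $i\in K\setminus W(S)$ has $\Delta_i(v)=0$. The winning bid of a bidder $i\in K\cap W(S)$ lies in some $C_j$. She is not a winner in $S^j$, so $\Delta_i(v)\le\lambda_j$. She also belongs to $W(S\cap C_j)\setminus W(T\cap C_j)$, so each component accounts for at most $\kappa_B$ such bidders. Hence
\[
\sum_{i\in K}u_i^{\WT}(v)\le\sum_{i\in K}\Delta_i(v)\le\kappa_B\,\Delta_K(v).
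\]

\emph{Lower bound.} We may assume $\kappa_B\ge2$. Let $S,T$ attain $\kappa_B$ and put $K=W(S)\setminus W(T)$. The graph $H$ induced by $S\cup T$ is connected and bipartite, and both sides are nonempty. Let $E$ be its number of edges. The degrees in an independent set of $H$ sum to at most $E$. Equality requires the set to contain exactly one end of every edge, so by connectivity it holds only for $S$ and $T$.

Define a profile $z\ge0$ by giving each bid of $H$ its degree, subtracting $1/2$ from one bid of $T$, and giving all other bids the value $0$. Then $z(S)=E$, $z(T)=E-1/2$, and every other independent set of $H$ has value at most $E-1$. Thus $\Delta_K(z)=1/2$, and $\Delta_i(z)=1/2$ for each $i\in K$.

Fix $v^0\in\Theta$ and let $v^t=v^0+tz$ for $t>0$. Both $v^t$ and $(v_i^0,v^t_{-i})$ lie in $\Theta$. The term $v^0$ adds at most $w(v^0)$ to the welfare of any allocation. So as $t\to\infty$,
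\[
u_i^{\WT}(v^t)\ge w(v^t)-w(v_i^0,v^t_{-i})=t/2+O(1)\quad(i\in K),\qquad\Delta_K(v^t)=t/2+O(1).
\]
By~\eqref{eq:sigma}, $1+\sigma\ge|K|=\kappa_B$.
\end{proof}

A \emph{local-local-global} (LLG) \emph{triple} consists of bids of three distinct bidders such that two of the bundles are disjoint and the third intersects both.

\begin{corollary}\label{cor:llg}
An upward-closed type space admits an IC core-selecting CA if and only if there is no LLG triple. In that case VCG is core-selecting even with unrestricted values.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:up} and its proof, it suffices to show that $\kappa_B\ge2$ exactly when an LLG triple exists. Given a triple, take its two disjoint bids as $S$ and its third bid as $T$.

Conversely, let $S,T$ be as in the definition of $\kappa_B$, with two distinct bidders in $W(S)\setminus W(T)$. Join their bids by a simple path in $S\cup T$. The path alternates between $S$ and $T$, so it has an even number of edges. Call an edge \emph{internal} if both its ends belong to the same bidder. The first and last edges are not internal. No two consecutive edges are internal, since a bidder has at most one bid on each side. As the number of edges is even, the two kinds cannot alternate, so some two consecutive edges are both not internal. Their three bids form an LLG triple.
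\end{proof}

WT prices may well be in the core at particular profiles of an upward-closed type space, as the experiments in~\cite{PBS} observe. The corollary shows that this cannot hold at all profiles unless it already holds for VCG.

\subsection{Single-Minded Bidders}

Call an ordered pair $(S,T)$ of distinct allocations a \emph{wall of $\Theta$} if $S$ and $T$ are the only efficient allocations at some interior point of $\Theta$. The \emph{displacement number} is
\[
\kappa(\Theta)=\max\Big(\{1\}\cup\big\{|W(S)\setminus W(T)|:(S,T)\text{ is a wall of }\Theta\big\}\Big).
\]
It gives a lower bound that needs neither convexity nor single-mindedness.

\begin{lemma}\label{lem:wall}
Every type space satisfies $\rho^*(\Theta)\ge\kappa(\Theta)-1$.
\end{lemma}

\begin{proof}
Let $S$ and $T$ be the only efficient allocations at an interior point $z$, with $K=W(S)\setminus W(T)$ nonempty. Every other allocation trails them by at least some $\gamma>0$. Choose $\varepsilon\in(0,\gamma)$ so that $\Theta$ contains all profiles within $\varepsilon$ of $z$ in each coordinate. Obtain $v$ from $z$ by adding $\varepsilon$ to the bid in $S$ of one member of $K$. At $v$, the allocation $S$ leads $T$ by $\varepsilon$ and all others by at least $\gamma$.

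Take a $\rho$-IC core-selecting CA. Since $\Delta_K(v)\le\varepsilon$, some $i\in K$ has $u_i(v)\le\varepsilon/|K|$. If she lowers her value for $S_i$ by $\varepsilon'\in(0,\varepsilon)$, the profile stays in $\Theta$ and $S$ remains the only efficient allocation. By~\eqref{eq:dev} and IR, her payoff is at least $\varepsilon'$. Letting $\varepsilon'\to\varepsilon$ gives $1+\rho\ge|K|$.
\end{proof}

For single-minded bidders the bound is attained on a broad class. The class contains all products of nondegenerate intervals. It also allows comparisons between bidders of the form $v_i\ge av_j-c$ with $a\ge0$, as long as the interior stays nonempty.

\begin{theorem}\label{thm:single}
Suppose bidders are single-minded, and $\Theta$ is convex, has nonempty interior, and is closed under coordinatewise minima. Then
\[
\rho^*(\Theta)=\sigma(\Theta)=\kappa(\Theta)-1.
\]
In particular, an IC core-selecting CA exists if and only if no wall of $\Theta$ displaces two or more winners.
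\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\Theta)$. By Lemma~\ref{lem:wall} and Theorem~\ref{thm:main}(a), it suffices to prove that
\begin{equation}\label{eq:kappa}
\sum_{i\in K}u_i^{\WT}(v)\le\kappa\,\Delta_K(v)\qquad\text{for all }v\in\Theta,\ K\subseteq N.
\end{equation}
We identify profiles with vectors in $\R^n$ and allocations with their sets of winners. Suppose first that $v$ is an interior point. Let $S$ be efficient at $v$, and put $u=u^{\WT}(v)$. Since $u_i\le\Delta_i(v)$, the vector $u$ vanishes outside $S$.

\emph{Step 1: $v-su$ is an interior point of $\Theta$ for $0\le s<1$.} If $u_i>0$, some $x\in\Theta_i(v_{-i})$ has $w(v)-w(x,v_{-i})>su_i$. As $w$ is nondecreasing and $1$-Lipschitz in each coordinate, $x<v_i-su_i$. By convexity, $(v_i-su_i,v_{-i})\in\Theta$. This also holds if $u_i=0$. The coordinatewise minimum of these $n$ profiles is $v-su$, so $v-su\in\Theta$ for every $s\in[0,1)$. For $s<s'<1$, the point $v-su$ is a convex combination of $v-s'u$ and the interior point $v$, with positive weight on $v$. So it is an interior point.

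\emph{Step 2: $S$ is efficient at $v-u/\kappa$.} Consider the polyhedral cone
\[
C=\{z\in\R^n:z(S)\ge z(T)\text{ for all allocations }T\}.
\]
It contains $v$. It is full-dimensional, since it contains every vector that is positive on $S$ and negative elsewhere. Suppose $v-u/\kappa\notin C$, and let $s\in[0,1/\kappa)$ be largest such that $v-su\in C$. Some facet-defining inequality $z(S)\ge z(T)$ is tight at $v-su$ and fails further along the ray. This means that
\begin{equation}\label{eq:facet}
\sum_{i\in S\setminus T}u_i>0,\qquad v(S)-v(T)=s\sum_{i\in S\setminus T}u_i.
\end{equation}

By Step 1 the facet meets the interior of $\Theta$, and hence so does its relative interior. At a relative interior point of the facet, only $S$ and $T$ are efficient. Indeed, if $T'\ne S$ is efficient there, then $z(S)-z(T')$ is nonnegative on $C$ and vanishes on the whole facet. So it is a positive multiple of $z(S)-z(T)$. Both forms have coefficients in $\{-1,0,1\}$, so $T'=T$.

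Thus $(S,T)$ is a wall of $\Theta$, and $|S\setminus T|\le\kappa$. Each $i\in S\setminus T$ has $u_i\le\Delta_i(v)\le v(S)-v(T)$. With~\eqref{eq:facet} this gives
\[
0<\sum_{i\in S\setminus T}u_i\le\kappa s\sum_{i\in S\setminus T}u_i,
\]
which contradicts $s<1/\kappa$.

\emph{Step 3: the core inequalities.} Given $K$, let $T$ be a best allocation disjoint from $K$. By Step 2,
\[
\Delta_K(v)=v(S)-v(T)\ge\frac1\kappa\sum_{i\in S\setminus T}u_i\ge\frac1\kappa\sum_{i\in K}u_i.
\]
This proves~\eqref{eq:kappa} at interior points.

Now let $v\in\Theta$ be arbitrary. Fix an interior point $c$ and put $v^t=(1-t)v+tc$, which is an interior point for $0<t\le1$. For each $x\in\Theta_i(v_{-i})$, convexity gives $(1-t)x+tc_i\in\Theta_i(v^t_{-i})$. Since $w$ is continuous, it follows that $\liminf_{t\to0}u_i^{\WT}(v^t)\ge u_i^{\WT}(v)$. Since $\Delta_K$ is also continuous, \eqref{eq:kappa} passes to the limit.
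\end{proof}

We close the section with three examples.

\begin{example}
Two bidders each want a different item and have values in $[2,3]$. A third wants both items and has a value in $[3,4]$. There is no wall, so WT is core-selecting, although VCG is not: at $(3,3,4)$ it collects only $2$. If the last interval is widened to $[3,4+\varepsilon]$, a wall displaces both local bidders, and $\rho^*=1$ for every $\varepsilon>0$.
\end{example}

\begin{example}
Three bidders each want a different item, a fourth wants all three, and values are unrestricted. Then $\kappa_B=3$ and $\rho^*=2$. At the profile $(1,10,10,15)$ the winners' WT utilities are $(1,6,6)$, and their core utilities sum to at most $6$. The WT-nearest rule of~\cite{PBS}, which picks the minimum-revenue core point closest to WT, gives them $(0,3,3)$. Bidder 1 would obtain a positive payoff by bidding $1/2$, so that rule is not $\rho$-IC for any finite $\rho$. The scaled WT auction gives $(1/3,2,2)$.

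The designer need not stop at the scaled utilities. The proof of Theorem~\ref{thm:main}(a) shows that every core-selecting CA with $u^{\WT}/(1+\sigma)\le u\le u^{\WT}$ is $\sigma$-IC, so revenue can be minimized within these limits.
\end{example}

\begin{example}\label{ex:nonint}
Integrality can fail for bounded boxes with $b=2$. Take the construction of Proposition~\ref{prop:tight} with $b=k=2$, which is a box. If the two local bidders have parameters $t$ and $t'$, put $x=\max(0,1-t-t')$. Each has WT utility $x$, and together they contribute $x+2c$. Hence $\rho^*=\sigma=(1-2c)/(1+2c)$ for $0<c\le1/2$, and this takes every value in $[0,1)$.
\end{example}

\section{Deciding Existence and Computing Prices}

In this section bundle lists are given explicitly, and boxes are given by rational bounds $\ell\le v\le h$. For upward-closed type spaces, Corollary~\ref{cor:llg} decides existence in polynomial time by checking all triples of bids. Upper bounds on values make the question much harder.

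\begin{theorem}\label{thm:hard}
Deciding whether a box, whose intervals may be single points, admits an IC core-selecting CA is $\Pi_2^p$-complete. Hardness holds for $b=2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} the question is whether $\sigma=0$.

\emph{Membership.} The weakest type of bidder $i$ is $\ell_i$. So $\sigma>0$ exactly when there are a nonempty set $K$, allocations $S$ and $T$ with $W(T)\cap K=\emptyset$, and $v\in\Theta$ such that
\[
(|K|-1)\,v(S)+v(T)>\sum_{i\in K}(\ell_i,v_{-i})(R^i)\qquad\text{for all allocations }(R^i)_{i\in K}.
\]
For fixed $K,S,T$ this is a system of linear inequalities in $v$, each of polynomial size. If it has a solution in the box, it has one of polynomial size. So the condition $\sigma>0$ is in $\Sigma_2^p$.

\emph{Hardness.} We reduce from the $\Pi_2^p$-complete problem of deciding $\forall x\,\exists y\,\phi(x,y)$, where $\phi$ is a 3-CNF formula with $q\ge1$ clauses~\cite{Stock}. We specify only the conflicts between bids, since any graph is realized by one item per edge and one private item per bid. Put $L=q+1$ and $g=q-1/2$.
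\begin{itemize}
\item Each variable $x_j$ has a \emph{variable bidder} with two bids, one for each truth value. Both values range over $[2L,3L]$.
\item Each occurrence of a literal has a bidder with one bid of known value $1$. This bid conflicts with the other occurrences in its clause, with all occurrences of the opposite literal, and with the variable bid (if any) that makes the literal false.
\item Two single-minded local bidders have values in $[g/2-1/8,\,g/2+1/8]$. A single-minded global bidder has known value $g$ and conflicts with both. All three conflict with every occurrence bid.
\end{itemize}
In any allocation the non-variable bids are worth at most $q<L$ in total. So every efficient allocation serves all variable bidders and thereby fixes an assignment $x$. It is possible to add $q$ occurrence bids to the bids for $x$ exactly when $\phi(x,\cdot)$ is satisfiable.

Suppose the formula is true. The local bidders are together worth at most $q-1/4$, so they never win and their WT utilities are zero. Bidders with known values also have WT utility zero, and each variable bidder has WT utility at most $L$. Suppose $K$ contains $k\ge1$ variable bidders. In the best allocation without $K$, drop all non-variable bids and serve these $k$ bidders. This shows that $\Delta_K\ge2Lk-q\ge Lk$. Hence $\sigma=0$.

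Suppose instead that $\phi(x^*,\cdot)$ is unsatisfiable. Give the variable bids that agree with $x^*$ the value $3L$, and the others the value $2L$. Every efficient allocation then selects $x^*$, and the occurrence bids compatible with $x^*$ are worth at most $q-1<g$. So $w$ equals a constant plus $\max(v_1+v_2,g)$, where $v_1,v_2\in[0,g/2+1/8]$ are the local values. At $v_1=v_2=g/2+1/16$, each local bidder has WT utility $1/8$, while $\Delta_{\{1,2\}}=1/8$. Hence $\sigma>0$.
\end{proof}

For single-minded bidders, the displacement number also bounds the cost of running the optimal auction.

\begin{proposition}
Let bidders be single-minded, let $\Theta$ be a box with $\ell_i<h_i$ for all $i$, and let $\kappa=\kappa(\Theta)$ be given. After one winner determination with lexicographic tie-breaking at the center of the box, the outcome of the scaled WT auction at any rational $v\in\Theta$ can be computed in time $n^{2\kappa}$ times a polynomial in the input size.
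\end{proposition}

\begin{proof}
It suffices to find efficient allocations at $v$ and at the $n$ profiles $(\ell_i,v_{-i})$. We describe the procedure for $v$. Let $c$ be the center. For $z\in\Theta$ put $z^\varepsilon=(1-\varepsilon)z+\varepsilon c+(\varepsilon^2,\dots,\varepsilon^{n+1})$. For small $\varepsilon>0$ this is an interior point at which all allocations have distinct welfare. Welfares can be compared symbolically as polynomials in $\varepsilon$. The precomputed allocation is the efficient one at $c^\varepsilon$.

Move from $c^\varepsilon$ to $v^\varepsilon$ one coordinate at a time. While coordinate $i$ moves, the best allocation containing $i$ and the best allocation omitting $i$ are unique and do not change. If the optimum passes from one to the other, they form a wall in either order. So the new optimum arises from the old one by removing at most $\kappa$ winners and adding at most $\kappa$, and we find it by enumeration. The final allocation is efficient at $v^\varepsilon$ for all small $\varepsilon$, and therefore at $v$.
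\end{proof}

\section{Conclusions and Future Research}

We showed that on convex type spaces the overshoot of WT determines the optimal regret of core-selecting CAs up to the factor $b$, and that on raisable type spaces it determines it exactly. For upward-closed type spaces, and for single-minded bidders with nondegenerate interval estimates, the optimal regret is an integer with a combinatorial description. Lower bounds on values alone never reduce it. Interval estimates for single-minded bidders reduce it exactly when they exclude the ties that displace the most winners.

Several questions remain. For bounded boxes with several bundles per bidder, Example~\ref{ex:nonint} and Theorem~\ref{thm:hard} limit what a simple formula could achieve, but one could try to approximate $\sigma$ in structured markets. Our regret is a worst case over profiles, and it would be useful to know the optimal expected regret under a given prior. Finally, we have assumed that the type space is correct. The optimal regret can jump when an interval is widened slightly, so type spaces that are correct only with high probability call for a separate analysis.

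\begin{thebibliography}{99}
\bibitem{AH} V. Abhishek and B. Hajek. On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131, 2012.
\bibitem{AM} L. Ausubel and P. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.
\bibitem{BPS} M.-F. Balcan, S. Prasad, and T. Sandholm. Bicriteria multidimensional mechanism design with side information. In \emph{NeurIPS}, 2023.
\bibitem{BK} E. Baldwin and P. Klemperer. Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 87, 2019.
\bibitem{Cheng} H. Cheng, S. Kong, Y. Deng, C. Liu, X. Wu, B. An, and C. Wang. Exploring leximin principle for fair core-selecting combinatorial auctions: payment rule design and implementation. arXiv:2312.06443, 2023.
\bibitem{Chv} V. Chv\'atal. On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory, Series B}, 18, 1975.
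\bibitem{DM} R. Day and P. Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36, 2008.
\bibitem{DR} R. Day and S. Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. \emph{Management Science}, 53, 2007.
\bibitem{Fritsch} R. Fritsch, Y. Lee, A. Meier, Y. Wang, and R. Wattenhofer. Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708, 2022.
\bibitem{GL} J. Goeree and Y. Lien. On the impossibility of core-selecting auctions. \emph{Theoretical Economics}, 11:41--52, 2016.
\bibitem{Hol} B. Holmstr\"om. Groves' scheme on restricted domains. \emph{Econometrica}, 47, 1979.
\bibitem{KP} V. Krishna and M. Perry. Efficient mechanism design. Working paper, 1998.
\bibitem{Nak} Y. Nakamura. Information requirements for resolving implementation impossibilities. arXiv:2610.32958, 2026.
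\bibitem{OS} A. Othman and T. Sandholm. Envy quotes and the iterated core-selecting combinatorial auction. In \emph{AAAI}, 2010.
\bibitem{PKE} D. Parkes, J. Kalagnanam, and M. Eso. Achieving budget-balance with Vickrey-based payment schemes in exchanges. In \emph{IJCAI}, 2001.
\bibitem{PBS} S. Prasad, M.-F. Balcan, and T. Sandholm. Weakest bidder types and new core-selecting combinatorial auctions. arXiv:2505.13680, 2025.
\bibitem{PBS2} S. Prasad, M.-F. Balcan, and T. Sandholm. Revenue-optimal efficient mechanism design with general type spaces. arXiv:2505.13687, 2025.
\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.
\bibitem{Sano} R. Sano. Incentives in core-selecting auctions with single-minded bidders. \emph{Games and Economic Behavior}, 72:602--606, 2011.
\bibitem{Stock} L. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3, 1976.
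\bibitem{Talwar} K. Talwar. The price of truth: frugality in truthful mechanisms. In \emph{STACS}, 2003.
\end{thebibliography}

\end{document}
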